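\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\spn}{sp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ninf}[1]{\left\|#1\right\|_\infty}
\newcommand{\hmax}{h_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{ON THE BACKWARD STABILITY OF REWARD-BALANCING METHODS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies what a reward-balancing method computes when the transition model changes, arbitrarily, at every step. With one fixed wrong model, every normalizing control law returns the exact solution of that model. With changing models the outcome depends on the law, and we measure its backward error relative to the fixed-model case by a growth factor. For $n$ states and discount factor $\gamma$, with $H=1/(1-\gamma)$, the standard full-output feedback has growth factor at least $H/2$. We prove that the smallest growth factor attainable by a causal control law is
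\[
K=\min\Bigl\{n,\ 2^{\sqrt{2\log_2 H}}\Bigr\},
\]
up to factors polylogarithmic in $K$. The upper bound is achieved by explicit output feedback laws, whereas the lower bound holds even for laws that know the true model and all past models. We also show that, for model errors of size $\mu$, a law that stops after $O(1/\mu)$ steps has a policy loss within a factor $O(\log(e/\mu))$ of the best worst-case guarantee, uniformly in $n$ and in $\gamma\ge 1/2$.
\end{abstract}
\maketitle

\section{Introduction}
The reward function of a Markov Decision Process (MDP) can be modified by a potential without affecting the optimal policies \cite{ng}. Reward-balancing methods, introduced by Mustafin et al.~\cite{mustafin}, repeat such modifications until the best reward in every state is zero, at which point greedy policies are optimal. Baroncini, Gharesifard and Notarstefano~\cite{bgn} recast this \emph{normalization} as a control system and made two observations about inexact models. If the same wrong model is used at every step, the outcome is the exact solution of that model, whichever normalizing law is applied. If the model changes at every step, suitable laws still converge to a normal reward, whichever sequence of models occurs. The second observation leaves open which problem has then been solved. The analyses known to us obtain small errors through cancellation, and thus require independent and unbiased samples. This applies to \cite{mustafin,bgn} and to the variants of value iteration that accumulate estimates of value differences \cite{jin,lee,chen}, the latest of which is minimax optimal at every accuracy. They do not cover errors that are biased, drift in time, or depend on the input. Errors of this kind are familiar in numerical linear algebra, where the gap between a recursively updated residual and the true one has been bounded for given iterative solvers \cite{greenbaum,simoncini,eshof}. We borrow this viewpoint, and ask how small the gap can be made by the choice of the control law.

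\subsubsection*{Statement of Contributions.}
We make three contributions. First, we introduce the \emph{growth factor} of a control law, which compares its backward error under changing models with that caused by a fixed model of the same accuracy. With $H=1/(1-\gamma)$, it is at least $H/2$ for the full-output feedback of \cite{mustafin,bgn}, and it can still be of order $\sqrt H$ for every constant feedback gain. Second, as our main result, we determine the optimal growth factor $\kappa^*$ for MDPs with $n$ states. There are absolute constants $c,C>0$ such that
\[
\frac{cK}{\log^2K}\le\kappa^*\le CK\log K,\qquad K\coloneqq\min\Bigl\{n,\ 2^{\sqrt{2\log_2H}}\Bigr\},
\]
whenever $K\ge400$. Thus, on large state spaces, the cost of changing models can be made smaller than every power of $H$, but it exceeds every power of $\log H$. The constants are not optimized, and the dependence on $H$ is of asymptotic interest. Third, we show that stopping before normalization is complete gives a policy guarantee that is optimal up to a logarithm of the model error, with no assumption relating this error to $H$.

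\subsubsection*{Organization.}
Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:framework} recalls the reward-balancing dynamics. In Section~\ref{sec:backward}, we define the growth factor and relate it to the length of the input trajectory. In Section~\ref{sec:laws}, we design laws with a small growth factor, and in Section~\ref{sec:lower} we prove the matching lower bound. Section~\ref{sec:early} treats early termination and closes with an example.

\section{Mathematical Notation and Preliminaries}\label{sec:notation}
We write $v^i$ for the $i$-th component of a vector $v$, and $\max v$, $\min v$ for its extreme components. Inequalities between a vector and a vector or a scalar are component-wise. The canonical basis vectors are $\hat e_i$, the vector of ones is $\one$, and the indicator vector of a set $A$ is $\one_A$. We write $v\equiv w$ if $v-w$ is a multiple of $\one$. The \emph{span} of $v$ is the seminorm $\spn(v)\coloneqq\max v-\min v$. For a matrix, $\ninf{\cdot}$ is the largest $1$-norm of a row. If the entries of a row vector $a$ sum to zero, then centering $v$ gives
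\begin{equation}\label{eq:holder}
|av|\le\tfrac12\|a\|_1\spn(v).
\end{equation}

\section{Reward-Balancing Framework}\label{sec:framework}
We follow the vector notation of \cite{bgn}. There are $n\ge2$ states and $m$ actions, and $\mathcal U_i$ is the set of actions available in state $i$. The matrix $S\in\{0,1\}^{m\times n}$ has $S^j_i=1$ iff $j\in\mathcal U_i$. A \emph{model} is a row-stochastic matrix $F\in\R^{m\times n}$, and a reward is a vector $R\in\R^m$. We fix $\gamma\in(0,1)$ and set $H\coloneqq1/(1-\gamma)$ and $B\coloneqq\gamma F-S$. The output map and the normal set are
\[
\hmax^i(R)\coloneqq\max_{j\in\mathcal U_i}R^j,\qquad \mathcal N\coloneqq\{R:\hmax(R)=0\}.
\]
Replacing $R$ by $R+B\Delta$ subtracts $\Delta$ from the value function of every policy \cite{mustafin}. The condition $R+BV\in\mathcal N$ is the Bellman optimality equation. It therefore holds iff $V$ is the optimal value function of $(R,F)$, in which case $R+BV$ is the \emph{normal form} of $R$ and its greedy policies are optimal \cite{puterman,bgn}.

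Let $F$ be the true model and $R_0\le0$ the initial reward. We denote by $V^*$ the optimal value function of $(R_0,F)$, and call $\ninf{V^*-V_\pi}$ the \emph{loss} of a policy with value function $V_\pi$. As in \cite[Section 6.2]{bgn}, the reward is updated with approximate models $\hat F_t$:
\begin{equation}\label{eq:dyn}
R_{t+1}=R_t+(\gamma\hat F_t-S)\Delta_t,\qquad y_t=\hmax(R_t).
\end{equation}
Our only assumption on these models is that, for some $\mu\in(0,2]$,
\begin{equation}\label{eq:mu}
\|\hat F_t-F\|_\infty\le\mu\quad\text{for all }t.
\end{equation}
A \emph{control law} specifies $\Delta_t\in\R^n$ as a deterministic function of $R_0,\hat F_0,\dots,\hat F_{t-1}$. The \emph{full-output feedback} is the law $\Delta_t=y_t$. Inputs with $y_t\le\Delta_t\le0$ keep the reward nonpositive under every model, and belong to the model-invariant admissible set of \cite{bgn}. We do not impose this constraint, which makes our lower bound stronger, but we indicate when it holds.

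The accumulated input and the \emph{length} of the trajectory are
\[
V_t\coloneqq\sum_{\tau<t}\Delta_\tau,\qquad L_t\coloneqq\sum_{\tau<t}\spn(\Delta_\tau).
\]
We say that the process \emph{converges} if $V_t\to V_\infty$ and $R_t\to R_\infty\in\mathcal N$. Since $(\gamma\hat F_t-S)\one=-(1-\gamma)\one$ for every model, constant inputs cause no error. In examples, we specify $R_0$ up to an additive constant, chosen to make it nonpositive. The following lemma contains all the information about the output that our laws will use.

\begin{lemma}[\textbf{Output dynamics}]\label{lem:output}
For every sequence of models:
\begin{enumerate}[(a)]
\item $\gamma\min\Delta_t\le y^i_{t+1}-y^i_t+\Delta^i_t\le\gamma\max\Delta_t$ for all $i$ and $t$;
\item $\spn(y_0)\le\spn(y_t)+2L_t$ for all $t$;
\item if the full-output feedback is used from time $T$ on, then the process converges and $L_\infty-L_T\le H\spn(y_T)$.
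\end{enumerate}
\end{lemma}
\begin{proof}
Each reward in $\mathcal U_i$ changes by $-\Delta^i_t$ plus $\gamma$ times an average of the components of $\Delta_t$. This gives (a). Hence $\spn(y_{t+1}-y_t)\le2\spn(\Delta_t)$, which gives (b). If $\Delta_t=y_t$, then by (a) both $\ninf{y_t}$ and $\spn(y_t)$ contract by a factor $\gamma$ at each step, which gives (c).
\end{proof}

\section{Backward Error of Robust Normalization}\label{sec:backward}
\subsection{Problem Statement}
Under the true model, the inputs would have led to the reward $R_0+BV_t$. The discrepancy is
\begin{equation}\label{eq:gap}
E_t\coloneqq R_t-R_0-BV_t=\gamma\sum_{\tau<t}(\hat F_\tau-F)\Delta_\tau,
\end{equation}
the counterpart of the residual gap of \cite{simoncini,eshof}. If all the models equal some $\hat F$, then $E_\infty=\gamma(\hat F-F)V_\infty$, and \eqref{eq:holder} gives $\ninf{E_\infty}\le\frac{\gamma\mu}{2}\spn(V_\infty)$ for every convergent process. We take this bound as the benchmark.

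\begin{definition}[\textbf{Growth factor}]\label{def:growth}
A control law is $\kappa$-stable at level $\mu$ iff, for every $R_0\le0$, every model $F$ and every sequence satisfying \eqref{eq:mu}, the process converges and
\begin{equation}\label{eq:stable}
\ninf{E_\infty}\le\kappa\,\frac{\gamma\mu}{2}\spn(V_\infty).
\end{equation}
Its growth factor is the infimum of the numbers $\kappa$ for which it is $\kappa$-stable at every level. We denote by $\kappa^*$ the infimum of the growth factors of all laws.
\end{definition}

\noindent We address the following problems:
\begin{enumerate}[(a)]
\item find control laws with a small growth factor (cf.\ Section~\ref{sec:laws});
\item determine the order of $\kappa^*$ (cf.\ Section~\ref{sec:lower});
\item bound the loss of the greedy policy when convergence to $\mathcal N$ is not required (cf.\ Section~\ref{sec:early}).
\end{enumerate}

\subsection{Properties of the Growth Factor}
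The next proposition explains the meaning of \eqref{eq:stable}. Part (b) is the formula of Rigal and Gaches \cite{rigal}, adapted to preserve row sums.

\begin{proposition}[\textbf{Characterization of the backward error}]\label{prop:backward}
Suppose that \eqref{eq:mu} holds. Then $\ninf{E_t}\le\frac{\gamma\mu}{2}L_t$ for all $t$. If the process converges, then:
\begin{enumerate}[(a)]
\item $V_\infty$ and $R_\infty$ are the optimal value function and the normal form of $(R_0+E_\infty,F)$.
\item If $\spn(V_\infty)>0$, then \eqref{eq:stable} holds iff there is a real matrix $\bar F$ with
\[
R_\infty=R_0+(\gamma\bar F-S)V_\infty,\qquad\bar F\one=\one,\qquad\|\bar F-F\|_\infty\le\kappa\mu.
\]
\item If \eqref{eq:stable} holds, every greedy policy of $R_\infty$ has loss at most $\gamma\kappa\mu H\spn(V_\infty)$. If also $\gamma\kappa\mu H\le1/2$, its loss is at most $2\gamma\kappa\mu H\spn(V^*)$.
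\end{enumerate}
\end{proposition}
\begin{proof}
The first claim follows from \eqref{eq:holder} and \eqref{eq:gap}, and (a) follows from $R_0+E_\infty+BV_\infty=R_\infty\in\mathcal N$.

(b) The first condition reads $\gamma(\bar F-F)V_\infty=E_\infty$, so the three conditions imply \eqref{eq:stable} by \eqref{eq:holder}. Conversely, let $V_\infty$ be largest at $i$ and smallest at $l$, and take
\[
\bar F=F+\frac{E_\infty(\hat e_i-\hat e_l)^\top}{\gamma\spn(V_\infty)}.
\]

(c) Adding $E_\infty$ to the reward changes the value function of each policy, and the optimal one, by at most $H\ninf{E_\infty}$. By (a), both the loss and $\spn(V_\infty)-\spn(V^*)$ are therefore at most $2H\ninf{E_\infty}\le\gamma\kappa\mu H\spn(V_\infty)$. Under the additional assumption, $\spn(V_\infty)\le2\spn(V^*)$.
\end{proof}

\noindent The matrix $\bar F$ constructed above is a model if all the entries of $F$ are at least $\kappa\mu/2$. In general it may have negative entries, and Corollary~\ref{cor:nomodel} shows that no law can avoid this.

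By Proposition~\ref{prop:backward}, a law has growth factor at most $\kappa$ if, for every $R_0\le 0$ and every sequence of models, the process converges and
\begin{equation}\label{eq:length}
L_\infty\le\kappa\spn(V_\infty).
\end{equation}
For lower bounds, we need a way to turn length into error. Whenever we bound a growth factor from below, we assume that state $1$ has at least three actions. We designate one \emph{main} action in each state and two further actions $j_+,j_-\in\mathcal U_1$, called \emph{probes}. All remaining actions duplicate the main action of their state.

Let $\nu\coloneqq\mu/2$ and $\Lambda>0$. Suppose that the main action of state $1$ has true row $f$ and approximate row $(1-\nu)f+\nu g_t$, for some probability vector $g_t$. We give both probes the true row $f$, and an initial reward $\gamma\nu\Lambda$ below that of the main action. When the probes are \emph{off}, they have the same approximate row as the main action. When they are \emph{on}, $g_t$ is replaced by a unit mass at a largest component of $\Delta_t$ for $j_+$, and at a smallest component for $j_-$.

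\begin{lemma}\label{lem:probes}
Let $L_{\rm on}$ be the length accumulated while the probes are on. If $L_{\rm on}\le\Lambda$, then $y_t$ is the vector of main rewards at all times, and \eqref{eq:stable} implies $L_{\rm on}\le2\kappa\spn(V_\infty)$.
\end{lemma}
\begin{proof}
A probe gains at most $\gamma\nu\spn(\Delta_t)$ on the main action when it is on, and nothing when it is off. Hence it never overtakes the main action. By \eqref{eq:gap}, we have $E_\infty^{j_+}-E_\infty^{j_-}=\gamma\nu L_{\rm on}$, and thus $\ninf{E_\infty}\ge\gamma\nu L_{\rm on}/2$.
\end{proof}

\section{Backward-Stable Control Laws}\label{sec:laws}
In Subsection~\ref{sub:static} we examine two static feedback laws, and in Subsection~\ref{sub:stair} we construct a law whose growth factor is subpolynomial in $H$, independently of $n$. If $\spn(y_0)=0$, the full-output feedback has zero length by Lemma~\ref{lem:output}(c), and our new laws use it. We may thus assume $\spn(y_0)>0$.

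\subsection{Static Output Feedback}\label{sub:static}
\noindent\textbf{\emph{I) Linear Feedback.}}
We first show that the growth factor of the existing law is large, and that damping does not cure this.

\begin{proposition}\label{prop:linear}
The full-output feedback has growth factor at least $(1+\gamma)H/2$. For every gain $\beta\in(0,1]$ and $n\ge4$, the law $\Delta_t=\beta y_t$ has growth factor at least
\[
\frac{\gamma\sin\omega}{4(1-\gamma\cos\omega)},\qquad\omega\coloneqq\frac{2\pi}{n},
\]
which is of order $\sqrt H$ when $n=\lceil\sqrt H\,\rceil$ and $H\to\infty$.
\end{proposition}
\begin{proof}
We keep the main rows exact and the probes on, with $\Lambda$ larger than the length of the unperturbed trajectory. By Lemma~\ref{lem:probes}, the growth factor is at least $L_\infty/(2\spn(V_\infty))$.

For the first claim, let states $1$ and $2$ lead to each other with rewards $1$ and $-1$, and let the other states be absorbing with reward $0$. Then $\Delta_t\equiv(-\gamma)^t(\hat e_1-\hat e_2)$, so that $L_\infty=2H$ and $\spn(V_\infty)=2/(1+\gamma)$.

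For the second, let state $l$ lead to $l+1$ modulo $n$, with reward $\cos(\omega l)$. Up to constants, $y_t^l=\operatorname{Re}(\zeta^te^{\mathrm i\omega l})$, where $\zeta\coloneqq1-\beta(1-\gamma e^{\mathrm i\omega})$ satisfies $0\le\operatorname{Re}\zeta\le|\zeta|<1$. Since $n\ge4$, we have $\spn(y_t)\ge|\zeta|^t$. Therefore
\[
L_\infty\ge\frac{\beta}{1-\operatorname{Re}\zeta}=\frac1{1-\gamma\cos\omega},\qquad
\spn(V_\infty)\le\frac{2}{|1-\gamma e^{\mathrm i\omega}|}\le\frac2{\gamma\sin\omega}.\qedhere
\]
\end{proof}

\noindent\textbf{\emph{II) Saturated Feedback.}}
Truncated updates were used in \cite{jin} to reduce the variance of sampled value iteration. Here they remove the dependence on $H$.

\begin{proposition}\label{prop:saturated}
Let $\eta\coloneqq\spn(y_0)/(2n^2H)$. The law $\Delta^i_t=\max\{y^i_t,-\eta\}$ satisfies $y_t\le\Delta_t\le0$ and has growth factor at most $n$.
\end{proposition}
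\begin{proof}
The first claim follows by induction from Lemma~\ref{lem:output}(a). Call a state saturated if $y^i_t<-\eta$. By the same lemma, an unsaturated state remains so, while the output of a saturated state increases by at least $\eta/H$. Hence there is a first time $T\ge1$ with no saturated state, and some state $l$ is saturated at all earlier times. For $t<T$ we have $\Delta^l_t=\min\Delta_t$, and thus
\[
L_T\le\sum_{t<T}\sum_{i\ne l}(\Delta^i_t-\Delta^l_t)\le(n-1)\spn(V_T).
\]
From time $T$ on, the law is the full-output feedback, so the process converges and $L_\infty-L_T\le H\eta$. Consequently, $L_\infty\le(n-1)\spn(V_\infty)+nH\eta$. By Lemma~\ref{lem:output}(b), $nH\eta=\spn(y_0)/(2n)\le L_\infty/n$. This yields \eqref{eq:length} with $\kappa=n$.
\end{proof}

\subsection{The Staircase Law}\label{sub:stair}
There are two ways in which \eqref{eq:length} can fail. Many states may move in turn, adding length but no span, or a span that has been built up may later shrink. The next law proceeds in $k$ stages. Stage $j$ divides the range of the output by $2^j$, at a cost in length of about $2^j$ times a certain lower bound on $\spn(V_t)$, called the margin. Each stage loses at most about half of the margin. The growth factor is then roughly $2^k$, while the range of the output shrinks by $2^{k(k+1)/2}$, which needs to exceed $H$.

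Let $k$ be the smallest positive integer such that
\begin{equation}\label{eq:k}
2^{k(k-1)/2}\ge100kH,
\end{equation}
and let $\eta\coloneqq2^{-k(k+1)/2}\spn(y_0)$. We measure rewards and inputs in units of $\eta$, and omit time indices when no confusion arises. To \emph{push} a set $A$ of states is to apply the input $\one_A$. By Lemma~\ref{lem:output}(a), a push decreases $y^i$ by an amount in $[1/H,1]$ if $i\in A$, and increases it by an amount in $[0,1]$ otherwise. Pushing the states whose output exceeds a threshold is the basic operation of the pumping algorithm of Boros et al.~\cite{boros}. In our law, the threshold depends on the accumulated input of the state.

\begin{definition}[\textbf{Phases}]
Let $\tau:\Z\to\R$ be nondecreasing. A state $i$ is settled if $y^i\le\tau(V^i)+1$. The phase with target $\tau$ pushes the set $\{i:y^i>\tau(V^i)\}$, recomputed at each step, until all the states are settled.
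\end{definition}

\begin{lemma}\label{lem:phase}
In a phase, for every sequence of models:
\begin{enumerate}[(a)]
\item Settled states remain settled, and the phase is finite. If it has an $\ell$-th step, then some state, called a leader, is unsettled before each of the first $\ell$ steps, and is thus pushed in all of them.
\item If $c\le\tau(r)$, the property ``$V^i>r$ implies $y^i\ge c-1$'' is preserved.
\item If $c\le\tau\le c'$ on $\Z$, each of the properties $y\ge c-1$ and $y\le c'+1$ is preserved.
\end{enumerate}
\end{lemma}
\begin{proof}
If a state is not pushed, its output does not decrease and ends at most $1$ above its target. If it is pushed, its output decreases by at least $1/H$ and ends less than $1$ below its old target, while its target does not decrease. This proves (a) and (c). For (b), observe in addition that a pushed state ending with $V^i>r$ started with $V^i\ge r$, and hence had a target of at least $c$.
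\end{proof}

\noindent A stage starts from a triple $(\phi,\theta,p)$, with $\phi<\theta$ real and $p\in\Z$. We call the triple \emph{valid} if
\begin{equation}\label{eq:valid}
\phi-1\le y\le\theta+1,\qquad V^i>p\ \Rightarrow\ y^i\ge\theta-1,\qquad\min V\le p\le\max V.
\end{equation}
The \emph{margin} is $\max V-p$. Lemma~\ref{lem:output}(a) is invariant under a change of sign of both $y$ and $\Delta$. We may therefore \emph{reverse the orientation}, that is, replace $(y,V)$ by $(-y,-V)$ and apply subsequent inputs with the opposite sign. Within a stage, $y$ and $V$ denote the oriented variables.

\begin{definition}[\textbf{Staircase law}]\label{def:stair}
The staircase law runs stages $j=1,\dots,k$, starting from the triple $(\min y_0,\max y_0,0)$, and then switches to the full-output feedback. In stage $j$, let $N\coloneqq2^j$ and $\theta_s\coloneqq\theta-s(\theta-\phi)/N$. The stage runs the phases with targets $\tau_0,\tau_1',\tau_1,\dots,\tau'_{N-1},\tau_{N-1}$, in this order, where
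\[
\tau_s(v)\coloneqq\begin{cases}\phi,&v<p,\\ \theta_s,&v\ge p,\end{cases}
\qquad
\tau'_s(v)\coloneqq\begin{cases}\phi,&v<p,\\ \theta_s,&p\le v<q,\\ \theta_{s-1},&v\ge q.\end{cases}
\]
Here $q\coloneqq p+\lceil w/2\rceil$, and $w$ is the margin at the start of the phase $\tau'_s$. The stage is interrupted as soon as $\min V>p$. The next triple is:
\begin{enumerate}[(i)]
\item $(\phi,\theta_{N-1},p)$, if the stage is not interrupted;
\item $(\theta_s,\theta_{s-1},q)$, if it is interrupted in the phase $\tau'_s$;
\item $(-\theta_{s-1},-\theta_s,-q-\ell)$, with the orientation reversed, if it is interrupted by the $\ell$-th step of a phase $\tau_s$ with $s\ge1$.
\end{enumerate}
\end{definition}

\noindent The initial triple is valid since $V_0=0$. Let $w_j$ and $\sigma_j$ be the margin and $\spn(V)$ at the start of stage $j$, where $j=k+1$ refers to the last triple produced. Let $\bar w_j$ be the margin at the end of stage $j$, before the triple is updated.

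\begin{lemma}[\textbf{Properties of a stage}]\label{lem:stage}
If stage $j$ starts from a valid triple, then one of the cases (i)--(iii) occurs and the next triple is valid. The stage takes at most $\sigma_j+2^j\bar w_j$ steps, and
\begin{equation}\label{eq:margins}
\sigma_{j+1}\le\sigma_j+\bar w_j,\qquad w_j+1\le2(w_{j+1}+1),\qquad\bar w_j\le3(w_{j+1}+1).
\end{equation}
\end{lemma}
\begin{proof}
We first record the invariants. By Lemma~\ref{lem:phase}, the bound $y\ge\phi-1$ holds throughout the stage, and the first two properties in \eqref{eq:valid} persist during the phase $\tau_0$. At the end of a complete phase $\tau_{s-1}$ all the states are settled, so that $y\le\theta_{s-1}+1$. By induction on $s\ge1$ and Lemma~\ref{lem:phase}(b)--(c), during the phases $\tau'_s$ and $\tau_s$ we have
\begin{equation}\label{eq:inv1}
y\le\theta_{s-1}+1,\qquad V^i>p\ \Rightarrow\ y^i\ge\theta_s-1.
\end{equation}
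Since $q\ge p$ and $\tau_s'(q)=\theta_{s-1}$, during the phase $\tau'_s$ we also have
\begin{equation}\label{eq:inv2}
V^i>q\ \Rightarrow\ y^i\ge\theta_{s-1}-1.
\end{equation}

Next, we count the steps. In the phase $\tau_0$, an unsettled state has $V^i<p$, so a leader never passes $p$. This phase is thus not interrupted, and it takes at most $\sigma_j$ steps. In the phase $\tau'_s$, a leader starts at $V^i\ge p$, because the target has not changed below $p$. It never passes $q$, because states with $V^i\ge q$ are settled by \eqref{eq:inv1}. This phase thus takes at most $q-p$ steps. In the phase $\tau_s$, every unsettled state starts at $V^i\ge q$, because the target has not changed below $q$. After $\ell$ steps of this phase,
\begin{equation}\label{eq:front}
\max V\ge q+\ell,\qquad\text{and every unsettled state has }V^i\ge q+\ell.
\end{equation}
Hence the phases $\tau'_s$ and $\tau_s$ together take at most $\bar w_j$ steps, which proves the bound on the number of steps. As $V$ is nondecreasing within the stage and $p-\min V\le\sigma_j$ at its start, we also get $\sigma_{j+1}\le\sigma_j+\bar w_j$.

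Finally, we consider the three cases, noting that $w\ge w_j$.

(i) All the states are settled for $\tau_{N-1}$ and $\min V\le p$. Together with \eqref{eq:inv1}, this gives validity. Moreover, $w_{j+1}=\bar w_j\ge w_j$.

(ii) All the states have $V^i>p$, so \eqref{eq:inv1} gives $\theta_s-1\le y\le\theta_{s-1}+1$. The second property in \eqref{eq:valid} is \eqref{eq:inv2}. The third holds because a leader has $V^i\le q$, and $q\le p+w\le\max V$. Moreover, $w_{j+1}\ge\lfloor w/2\rfloor$ and $\bar w_j=w_{j+1}+\lceil w/2\rceil\le2w_{j+1}+1$.

(iii) Again $\theta_s-1\le y\le\theta_{s-1}+1$. By \eqref{eq:front}, $V^i<q+\ell$ implies $y^i\le\theta_s+1$, and $\min V=p+1\le q+\ell\le\max V$. After the reversal, these are the three properties in \eqref{eq:valid}. The new margin is
\[
w_{j+1}=q+\ell-\min V=\lceil w/2\rceil+\ell-1.
\]
Since $\max V$ grows by at most $1$ per step, $\bar w_j\le w+\lceil w/2\rceil+\ell\le3w_{j+1}+1$.

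In each case, the last two inequalities in \eqref{eq:margins} follow.
\end{proof}

\begin{theorem}[\textbf{Growth factor of the staircase law}]\label{th:upper}
The staircase law has growth factor at most $13k2^k$, where $k\le\sqrt{2\log_2H}+6$.
\end{theorem}
\begin{proof}
Let $T$ be the time at which stage $k$ ends, and let $M\coloneqq w_{k+1}+1$. By \eqref{eq:margins}, we have $\bar w_j\le3\cdot2^{k-j}M$ and, since $\sigma_1=0$, also $\sigma_j\le3\cdot2^kM$. Lemma~\ref{lem:stage} then gives
\[
L_T\le T\le6k2^kM.
\]
The difference $\theta-\phi$ starts at $2^{k(k+1)/2}$ and is divided by $2^j$ in stage $j$, so it ends at $1$. By \eqref{eq:valid}, $\spn(y_T)\le3$ and $\spn(V_T)\ge M-1$. From \eqref{eq:k} and Lemma~\ref{lem:output}(b),
\[
100k2^kH\le\spn(y_0)\le3+12k2^kM,
\]
and hence $M\ge8H$. By Lemma~\ref{lem:output}(c), the process converges and $L_\infty-L_T\le3H$. Therefore
\[
\spn(V_\infty)\ge M-1-3H\ge M/2,\qquad L_\infty\le(6k2^k+1/2)M,
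\]
which proves \eqref{eq:length} with $\kappa=13k2^k$.

For the bound on $k$, let $a\coloneqq\lceil\sqrt{2\log_2H}\,\rceil$. Then $2^{(a+5)(a+4)/2}\ge2^{4a+10}H\ge100(a+5)H$, so that $a+5$ satisfies \eqref{eq:k}.
\end{proof}

\begin{remark}
The staircase law can be made admissible. In the phase $\tau_0$, the quantity $y^i-\tau(V^i)-1$ starts at most at $\theta-\phi$. In the other phases it starts at most at $2^{-j}(\theta-\phi)\ge1$. It falls by at least $1/H$ per step while positive, so a stage takes at most $6H(\theta-\phi)$ steps, and $T\le12H2^{k(k+1)/2}=H^{2+o(1)}$.

Now return to the original units and replace each input $\eta\one_A$ by $\eta\one_A-\eta\one$. This changes no span, and raises all the outputs by a known amount, at most $\eta T/H\le12\spn(y_0)$ in total, which the law subtracts from its measurements. If the constant $14\spn(y_0)$ is first subtracted from $R_0\le0$, then $y_t\le-\eta$ for $t\le T$. Hence $y_t\le\Delta_t\le0$ at all times.
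\end{remark}

\begin{remark}
The two upper bounds apply whenever the components of $F\Delta_t$ are replaced by numbers in $[\min\Delta_t,\max\Delta_t]$ with error at most $\mu\spn(\Delta_t)/2$. This covers, for instance, expectations computed with input-dependent pruning, where there is no single approximate model that could be held fixed.
\end{remark}

\section{Limits of Backward Stability}\label{sec:lower}
We now show that the trade-off behind the staircase law is unavoidable. In Subsection~\ref{sub:steer} we show how the models can steer the outcome of any stable law, and in Subsection~\ref{sub:lower} we use this to derive the lower bound.

\subsection{Steering the Outcome through the Models}\label{sub:steer}
Fix $\mu\in(0,2]$, a law that is $\kappa$-stable at level $\mu$ with $\kappa>0$, and a number $d\ge1$. The true model is always $F=S$, so that every action is a self-loop; in particular, the law may know $F$ and $\mu$. With $\nu=\mu/2$, we use the models
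\[
\hat F_t=(1-\nu)S+\nu G_t,
\]
where $G_t$ is row-stochastic. They satisfy \eqref{eq:mu}. Since $\Delta_t$ is determined by the earlier models, we may choose $G_t$ as a function of $\Delta_t$.

It is convenient to let time run continuously. We spread $\Delta_t$ uniformly over $[t,t+1)$ and allow the matrix $G$ to switch finitely many times in this interval. Its time average $G_t$ is row-stochastic and has the same effect on \eqref{eq:dyn}. In this way $R$, $V$ and $L$ become continuous functions of time, and Lemma~\ref{lem:probes} remains valid. Define
\[
b\coloneqq1-\gamma+\gamma\nu,\qquad\gamma_\mu\coloneqq\frac{\gamma\nu}{b},\qquad H_\mu\coloneqq\frac1{1-\gamma_\mu}=1+\frac{\gamma\mu H}2.
\]
Note that $H_2=H$. We take the initial vector of main rewards to be $b\hat e_1$, up to a constant, and we turn the probes on, with $\Lambda\coloneqq5\kappa d$. Let $Z\in\R^n$ be the time integral of the main components of $G\Delta$. By \eqref{eq:dyn}, the vector of main rewards equals $b(\hat e_1+\gamma_\mu Z-V)$ up to a constant. We set
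\[
\xi\coloneqq\hat e_1+Z-V.
\]
If the main rewards tend to zero, then $V_\infty\equiv\hat e_1+\gamma_\mu Z_\infty$, and therefore
\begin{equation}\label{eq:limit}
\spn(V_\infty)\le1+\spn(Z_\infty),\qquad\spn(\xi_\infty)=\spn(Z_\infty)/H_\mu.
\end{equation}

\begin{lemma}[\textbf{Steering}]\label{lem:steer}
Suppose that, up to the current time, the probes have been on and $\spn(Z)\le d$. Then:
\begin{enumerate}[(a)]
\item $L\le2\kappa(1+\spn(Z))<\Lambda$.
\item Let $v\in\R^n$ be nonconstant, largest at $i$ and smallest at $l$. If $\xi^i-\xi^l>d/H_\mu$ and $\spn(Z+v)\le d$, then the main rows of $G$ can be chosen so that $Z$ moves, up to constants, along the segment to $Z+v$ in finite time. Meanwhile, $\xi^i-\xi^l$ does not decrease, and $L$ grows by at least $\spn(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider any time, up to the current one, at which $L\le\Lambda$. Continue from that time with all the rows of $G$ equal to $\hat e_1^\top$. This turns the probes off and freezes $Z$ up to constants. The law is stable on this sequence of models too, so Lemma~\ref{lem:probes} and \eqref{eq:limit} give $L\le2\kappa(1+\spn(Z))\le4\kappa d$ at the time considered. By continuity, $L$ never reaches $\Lambda$.

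(b) Shift $v$ so that $v^l=0$ and $v^i=h\coloneqq\spn(v)$. When $\Delta^i\le\Delta^l$, choose all the main rows equal to $\hat e_l^\top$. Then $Z$ changes by a constant, and $\xi^i-\xi^l$ grows at rate $\Delta^l-\Delta^i\ge0$. When $\Delta^i>\Delta^l$, give each state $r$ the main row
\[
\frac{v^r}{h}\hat e_i^\top+\Bigl(1-\frac{v^r}{h}\Bigr)\hat e_l^\top.
\]
Then $Z$ has velocity $(\Delta^i-\Delta^l)v/h$ up to a constant, and $\xi^i-\xi^l$ does not change. The move is complete when the integral of $\max\{\Delta^i-\Delta^l,0\}$ reaches $h$, and by then $L$ has grown by at least $h$.

If this never happens, we obtain an infinite sequence of models along which $\spn(Z)\le d$, by convexity of the span. By (a) and Lemma~\ref{lem:probes}, the main rewards tend to zero. Then \eqref{eq:limit} gives $\spn(\xi_\infty)\le d/H_\mu$, which is impossible because $\xi^i-\xi^l$ started above this value and never decreased.
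\end{proof}

\noindent We refer to the operation in (b) as \emph{adding $v$ through the pair $(i,l)$}, and to $\xi^i-\xi^l$ as the \emph{gap} of the pair.

\subsection{The Lower Bound}\label{sub:lower}
The construction confronts the law with a dilemma. If it keeps the values $\xi^i$ of many states close together, we move these states one at a time, which adds length but no span. If it lets two of them separate, we use that pair to nearly halve the span of $Z$.

\begin{theorem}[\textbf{Lower bound on the growth factor}]\label{th:lower}
Let $k\ge2$ be an integer such that
\begin{equation}\label{eq:size}
n\ge k2^{k+2},\qquad H_\mu\ge(16k^2)^k\,2^{k(k+1)/2}.
\end{equation}
Then every law that is $\kappa$-stable at level $\mu$ has $\kappa\ge2^k/24$.
\end{theorem}
\begin{proof}
Suppose that the law is $\kappa$-stable with $0<\kappa<2^k/24$. Let
\[
\rho\coloneqq\frac12+\frac1{2k},\qquad d_j\coloneqq\rho^{\,j-k}\quad(0\le j\le k),
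\]
and use the setting of Subsection~\ref{sub:steer} with $d\coloneqq d_0<2^k$. Since $(1+1/k)^k<3$,
\begin{equation}\label{eq:widths}
d_r\ge2^{j-r}d_j/3\qquad\text{for }0\le r\le j\le k.
\end{equation}

\emph{Construction.} We perform rounds $j=0,\dots,k-1$. A state is \emph{fresh} until it is selected in some round. At the start of round $j$, we require that:
\begin{enumerate}[label=$\rhd$]
\item the components of $Z$ lie in an interval of length $d_j$, with all the fresh states at its midpoint;
\item $\spn(\xi)\ge\delta_j$, for a number $\delta_j>0$ defined below.
\end{enumerate}
This holds for $j=0$, with $Z=0$ and $\delta_0\coloneqq1$. As $Z$ only matters up to constants, we take the interval to be $[-d_j/2,d_j/2]$.

Select a fresh state $i_1$ and a state $l$ with $|\xi^{i_1}-\xi^l|\ge\delta_j/2$. Lemma~\ref{lem:steer}(b) is symmetric under changing the signs of $\xi$, $Z$ and $v$ and exchanging the two states of the pair. We may thus assume that $\xi^{i_1}-\xi^l\ge\delta_j/2$. For $s=1,2,\dots$, perform the following \emph{lift}: add $\frac{d_j}{2k}\hat e_{i_s}$ through the pair $(i_s,l)$, and then select a fresh state $i_{s+1}$. Stop lifting the first time that
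\begin{equation}\label{eq:test}
\xi^{i_s}-\xi^{i_{s+1}}\ge\frac{\delta_j}{8ks}.
\end{equation}
Let $N_j$ be this value of $s$, and set $\delta_{j+1}\coloneqq\delta_j/(8kN_j)$. Lifts keep $Z$ in the interval.

The round ends with a \emph{contraction}. Through the pair $(i_s,i_{s+1})$, add the vector $v$ given by
\[
v^{i_s}=\frac{d_j}2,\qquad v^i=\frac{\rho d_j}2\ \text{ for fresh }i,\qquad v^i=\max\{-Z^i,0\}\ \text{ otherwise}.
\]
We have $0\le v\le d_j/2$ and $v^{i_{s+1}}=0$, as required by Lemma~\ref{lem:steer}(b). Since $Z^{i_s}=d_j/(2k)$, the components of $Z+v$ lie in $[0,\rho d_j]=[0,d_{j+1}]$, with the fresh states at the midpoint. The gap of the pair remains at least $\delta_{j+1}$. Hence both requirements hold for $j+1$. By convexity, $\spn(Z)\le d_j$ throughout round $j$.

\emph{Feasibility.} We show, by induction on the moves, that the construction can be carried out. At any time reached in round $j$, Lemma~\ref{lem:steer}(a) gives
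\begin{equation}\label{eq:budget}
L\le4\kappa d_j.
\end{equation}
Each lift of round $r\le j$ has contributed at least $d_r/(2k)$ to $L$. By \eqref{eq:widths}, the number of lifts of round $r$ completed so far is therefore at most
\begin{equation}\label{eq:lifts}
8k\kappa\,d_j/d_r\le k2^{k+r-j}.
\end{equation}
In particular, the lifting in round $j$ cannot go on beyond $k2^k$ lifts. The number of states selected, including the next one needed, is at most $\sum_{r\le j}(k2^{k+r-j}+2)\le k2^{k+2}$. By \eqref{eq:size}, fresh states do not run out.

It remains to check the gaps. A lift does not decrease its own gap, and a failure of \eqref{eq:test} means that the next gap is smaller by less than $\delta_j/(8ks)$. Thus each lift of round $j$ starts with a gap of at least
\[
\frac{\delta_j}2-\frac{\delta_j}{8k}\sum_{s=1}^{k2^k}\frac1s\ge\frac{\delta_j}4,
\]
since the sum is at most $1+\ln k+k\ln2\le2k$. The contraction starts with a gap of at least $\delta_{j+1}$. Both bounds are at least $\delta_j/(8k^22^k)$. Applying \eqref{eq:lifts} to the earlier rounds, we find that every gap in round $j$ is at least
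\[
\prod_{r=0}^{j}\bigl(8k^22^{k+r-j}\bigr)^{-1}\ge(8k^2)^{-k}\,2^{-k(k+1)/2}\ge\frac{2^k}{H_\mu}>\frac d{H_\mu},
\]
where we used \eqref{eq:size}. Hence Lemma~\ref{lem:steer}(b) applies to every move.

\emph{Conclusion.} After the last round, $\spn(Z)\le d_k=1$, and Lemma~\ref{lem:steer}(a) gives $L\le4\kappa<2^k/6$. However, the contraction of round $0$ alone contributed at least $d_0/2\ge2^k/6$ to $L$, a contradiction.
\end{proof}

\noindent We can now state the main result. Recall that the lower bound assumes a state with at least three actions, whereas the upper bound holds for any action sets.

\begin{theorem}[\textbf{The optimal growth factor}]\label{th:main}
Let $K\coloneqq\min\{n,2^{\sqrt{2\log_2H}}\}$, and suppose that $K\ge400$. Then
\[
\frac{K}{1104\,(\log_2K)^2}\le\kappa^*\le832\,K\,(\log_2K+6).
\]
With $H_\mu$ in place of $H$, the lower bound also holds for stability at any single level $\mu$.
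\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:saturated} if $K=n$, and from Theorem~\ref{th:upper} otherwise.

For the lower bound, define $K$ with $H_\mu$; the case $\mu=2$ gives the bound on $\kappa^*$. Let $k$ be the largest integer with $23k^22^k\le K$, so that $k\ge2$ and $n\ge k2^{k+2}$. With $a\coloneqq9/2+2\log_2k$, we have $2^{k+a}\le K$, and hence
\[
\log_2\Bigl((16k^2)^k2^{k(k+1)/2}\Bigr)=\frac{k^2}2+ka\le\frac{(k+a)^2}2\le\log_2H_\mu.
\]
Theorem~\ref{th:lower} gives $\kappa\ge2^k/24$. The maximality of $k$ and the inequality $k+1\le\log_2K$ give $2^k>K/(46(\log_2K)^2)$.
\end{proof}

\noindent For every fixed $\mu>0$, replacing $H$ by $H_\mu$ changes $K$ by a factor that tends to $1$ as $\gamma\to1$. The lower bound is thus not an effect of large model errors. We do not determine the power of $\log K$ in $\kappa^*$. The theorem also has the following qualitative consequence.

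\begin{corollary}\label{cor:nomodel}
If $n$ and $H$ exceed absolute constants, then every law that converges for all initial rewards and sequences of models sometimes returns a pair $(V_\infty,R_\infty)$ that is not the optimal value function and normal form of $R_0$ under any model.
\end{corollary}
\begin{proof}
Otherwise, $E_\infty=\gamma(\bar F-F)V_\infty$ always holds for some model $\bar F$. By \eqref{eq:holder}, the law is then $1$-stable at level $2$, contradicting Theorem~\ref{th:lower} with $k=5$.
\end{proof}

\section{Reward-Balancing with Early Termination}\label{sec:early}
\subsection{The Bisection Law}
Proposition~\ref{prop:backward}(c) bounds the loss in terms of $\spn(V^*)$ only when $\mu H$ is small. This restriction disappears if $\mu$ is known and the process may stop outside $\mathcal N$. The following law combines the shrinking intervals of the pumping algorithm \cite{boros} with truncated updates \cite{jin}, and uses the length as a stopping criterion.

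\begin{definition}[\textbf{Bisection law}]
Let $\mu\in(0,1]$. The bisection law maintains an interval $[c-2\eta,c+2\eta]$, initially $[\min y_0,\max y_0]$, and repeatedly applies the first of the following rules that is applicable:
\begin{enumerate}[(i)]
\item if $\eta\le8\mu L_t$, stop and return a greedy policy of $R_t$;
\item if $y_t\le c+\eta$, remove the top quarter of the interval, or else, if $y_t\ge c-\eta$, remove the bottom quarter; in either case, update $c$ and $\eta$;
\item apply the input $\Delta^i_t=\chi(y^i_t-c)$, where $\chi$ is the projection onto $[-\eta,\eta]$.
\end{enumerate}
\end{definition}

\begin{theorem}[\textbf{Loss of the bisection law}]\label{th:early}
For every sequence of models satisfying \eqref{eq:mu}, the bisection law stops after at most $1+1/(16\mu)$ steps, and its policy has loss at most
\[
528\,\mu\ln(e/\mu)\,H\spn(V^*).
\]
\end{theorem}
\begin{proof}
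If $\spn(y_0)=0$, the law stops at once and greedy policies are optimal. Otherwise, let $\eta_r=(3/4)^r\eta_0$ be the value of $\eta$ after $r$ removals, and call the corresponding period epoch $r$. By Lemma~\ref{lem:output}(a), the output stays in the interval, and within an epoch no component enters $(c+\eta,\infty)$ or $(-\infty,c-\eta)$.

Every step of epoch $r$ has span $2\eta_r$. A step taken at time $t$ in epoch $r$ therefore satisfies $16\mu\eta_rt\le8\mu L_t<\eta_r$, which bounds the number of steps. A step is taken at $t=0$, after which $L_t\ge2\eta_0$, so the law stops. The same inequality shows that an epoch $r\ge1$ contains a step only if $(3/4)^r>16\mu$. Hence at most $4\ln(e/\mu)$ epochs contain steps.

Let $W_t\coloneqq V^*-V_t$. We have $R_t=(R_0+BV^*)-BW_t+E_t$, where the first term is normal. Therefore
\[
W^i_t-\gamma\max W_t-\ninf{E_t}\le y^i_t\le W^i_t-\gamma\min W_t+\ninf{E_t}.
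\]
Both $\chi$ and $x\mapsto x-\chi(x)$ are nondecreasing. From $W^i_{t+1}=W^i_t-\chi(y^i_t-c)$, we thus obtain
\begin{align*}
\max W_{t+1}&\le\max W_t-\chi\bigl((1-\gamma)\max W_t-c\bigr)+\ninf{E_t},\\
\min W_{t+1}&\ge\min W_t-\chi\bigl((1-\gamma)\min W_t-c\bigr)-\ninf{E_t}.
\end{align*}
Subtracting, and using Proposition~\ref{prop:backward}, gives
\begin{equation}\label{eq:spanW}
\spn(W_{t+1})\le\spn(W_t)+\mu L_t.
\end{equation}

Let $T$ be the stopping time and $D\coloneqq\max_{t\le T}\spn(W_t)$. If epoch $r$ contains $s_r\ge1$ steps, then one state receives $\eta_r$ in all of them and another receives $-\eta_r$ in all of them. Hence $2\eta_rs_r\le2D$. If the last step lies in epoch $\bar r$, then $T\le\sum_{r\le\bar r}D/\eta_r\le4D/\eta_{\bar r}$, and $\mu L_t<\eta_{\bar r}/8$ for all $t<T$. By \eqref{eq:spanW}, $D\le\spn(V^*)+D/2$. Each epoch thus has length at most $2D\le4\spn(V^*)$, and
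\[
L_T\le16\ln(e/\mu)\spn(V^*).
\]

Finally, losses are the same under $R_0$ and under $R_0+BV_T=R_T-E_T$. Under the latter reward, every policy has value at most $H(\max y_T+\ninf{E_T})$, and the returned policy has value at least $H(\min y_T-\ninf{E_T})$. Since $\spn(y_T)\le4\eta\le32\mu L_T$, the loss is at most $33H\mu L_T$.
\end{proof}

\begin{remark}
No method can guarantee a loss below $\gamma\mu H\spn(V^*)$ without knowing $F$. Take two states with two actions each, with reward $0$ in the first state and $-1$ in the second, and let every entry of every $\hat F_t$ be $1/2$. Given the returned policy, let its actions lead to the first state with true probability $(1-\mu)/2$, and the other actions with probability $(1+\mu)/2$. Then \eqref{eq:mu} holds, $\spn(V^*)=1$, and the loss is $\gamma\mu H$. We do not know whether the logarithm in Theorem~\ref{th:early} is necessary for output feedback.
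\end{remark}

\subsection{Example}
Consider three states and $\gamma=0.99$. States $1$ and $2$ have one action each, and lead to each other with rewards $1$ and $-1$. State $3$ has two self-loops, with rewards $0$ and $-0.025$. Then $\spn(V^*)=2/1.99$, and the only suboptimal policy has loss $2.5$.

Let $\mu=10^{-3}$. By Proposition~\ref{prop:backward}(c), a process that satisfies \eqref{eq:stable} with $\kappa\le3$ yields a loss below $0.6$, and hence the optimal policy. This covers normalization with any fixed model within distance $\mu$ of $F$. By Proposition~\ref{prop:saturated}, it also covers the saturated feedback under any sequence of such models.

Now apply the full-output feedback. Let $\hat F_t$ differ from $F$ only in the row of the inferior self-loop, where it moves a mass $\mu/2$ to a largest component of $\Delta_t$. Until this action overtakes the other self-loop, we have $\Delta_t\equiv(-\gamma)^t(1,-1,0)$, and it gains $\gamma^{t+1}\mu/2$ on the other one at step $t$. These gains sum to $0.0495>0.025$, so it takes the lead in finite time, and its later gains are nonnegative. The full-output feedback therefore converges to a reward whose greedy policy is suboptimal, although every model it has used has the correct policy as its unique optimal policy.

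\end{document}
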